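\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\bigl\langle #1,\,#2\bigr\rangle}
\newcommand{\dmatch}{d_{\mathrm{match}}}
\newcommand{\Sstar}{S_t^{\star}}
\newcommand{\dstar}{d_t^{\star}}
\newcommand{\lstar}{\lambda_t^{\star}}
\newcommand{\Bvol}{B_t^{\mathrm{vol}}}
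\DeclareMathOperator*{\argmax}{arg\,max}

\title{Movement Stability of D-Optimal Sensor Placement\\ Through a Volume Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Yin and Schaposnik proved that, when the projector describing a signal model drifts slightly, every new D-optimal configuration stays within any radius at which the distance margin exceeds an explicit budget. Their proof perturbs the log-determinant, and for this it controls the smallest eigenvalue first at the old maximizer and then at the new one. We prove the same theorem, with the same hypotheses and constants, without either step. The Cauchy--Binet formula shows that a drift of size $\rho$ changes the square root of the determinant by at most $\sqrt m\,\rho$, for every configuration of $m$ sensors, singular or not. The theorem follows by using this inequality twice and taking logarithms at the end. The argument also gives a smaller budget for $m\ge2$, and it applies to approximate maximizers and to the oversampled objective.

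\medskip\noindent
\textbf{Keywords:} D-optimal design; Projector perturbation; Cauchy--Binet formula; Distance margin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The D-optimality criterion has long been used to decide where sensors should go \cite{pukelsheim,joshi}. When the signal model is updated over time, it also decides how far they must travel, and dynamic placement methods often allow each sensor only a few hops per update \cite{nomura}. Yin and Schaposnik \cite[Thm.~3.4]{ys} showed when such a restriction costs nothing. They bound the loss of every new maximizer under the old objective, so that no distant configuration with a larger loss can become optimal.

To see where the work in their proof comes from, consider a single sensor. If the signal subspace has orthogonal projector $\Pi$, the objective at vertex $i$ is $2\log\norm{\Pi e_i}$. A small change in $\Pi$ can change this number by any amount, because the length $\norm{\Pi e_i}$ may be close to zero. An argument that follows the logarithm has to rule this out at the new maximizer, whose location is unknown. The length itself needs no such care: by the triangle inequality, it changes by no more than $\Pi$ does. It also has the same maximizers.

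With $m$ sensors the length becomes the volume spanned by $m$ projected coordinate vectors, and we show that this volume is just as easy to follow. Our findings are these:

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \emph{A proof without conditioning.} A single inequality, valid for every configuration and every size of drift, gives the full theorem of Yin and Schaposnik.

\item \emph{A sharper certificate.} The same proof gives a loss of order $r\sqrt{m/\dstar}$ in place of $mr/\dstar$, where $r$ bounds the drift and $\dstar$ is the optimal determinant. The factor $\sqrt m$ in the underlying volume bound has the best possible order.
\end{enumerate}

Section~\ref{sec:setting} discusses earlier work and fixes notation. Section~\ref{sec:main} contains the whole proof. Sections~\ref{sec:sharp} and~\ref{sec:extensions}, on sharpness and extensions, are not needed for it.

\section{Background and Setup}
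\label{sec:setting}

We begin with the sources of the theorem and of the geometry behind our proof (Section~\ref{subsec:related}), and then give the definitions needed to state it (Section~\ref{subsec:setup}).

\subsection{Related work}
\label{subsec:related}

Three lines of work bear on the argument.

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \textbf{Movement stability:} The model, the distance margin and Theorem~\ref{thm:main} are due to Yin and Schaposnik \cite{ys}, whose proof is the only earlier one we know. They derive a log-determinant estimate that holds when the perturbation is small relative to the least eigenvalue, and apply it at the old maximizer. This bounds the determinant at a new maximizer from below. They convert that bound into an eigenvalue bound and apply the estimate again, backwards in time. We keep their comparison of the two maximizers through optimality at the new time, and their passage from loss to movement. We replace the perturbation analysis.

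\item \textbf{Angles between subspaces:} The factor by which an orthogonal projection contracts volume is a product of cosines of principal angles \cite{miao}. It is the cosine of a single angle once subspaces are represented by their vectors of minors, or Pl\"ucker coordinates. Mandolesi \cite{mandolesi} proves a triangle inequality for this Fubini--Study angle between subspaces of different dimensions. Lemma~\ref{lem:volume} amounts to a linearized case of that inequality together with a bound on the angle by the projector drift. We prove it directly and claim no novelty for the geometry. Our contribution is its use in place of the conditioning argument.

\item \textbf{Volumes in selection and sampling:} Belhadji, Bardenet and Chainais \cite{belhadji} use the description by principal angles in column subset selection, and Ipsen and Saibaba \cite{ipsen} analyze log-volume maximization for randomly perturbed inputs. Square roots of determinants are also compared in Baraud's bounds on the Hellinger distance between determinantal processes \cite{baraud}.
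\end{enumerate}

\subsection{Setup}
\label{subsec:setup}

We follow the notation of \cite{ys}. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $A\succeq B$ says that $A-B$ is positive semidefinite.

\begin{assumption}[Mobility graph]
\label{ass:movement}
Throughout, sensors occupy vertices of a connected unweighted graph on $V=\{1,\dots,n\}$. The graph does not depend on time, and $d$ denotes its shortest-path distance.
\end{assumption}

Let $1\le m\le K<n$. At each time $s\in\{t,t+1\}$ the signal model is an orthogonal projector $\Pi_s=U_sU_s^\top$, where $U_s\in\R^{n\times K}$ has orthonormal columns. The drift is $\rho_t:=\norm{\Pi_t-\Pi_{t+1}}$, and $\rho_t\le1$ because $0\preceq\Pi_s\preceq I_n$. For a configuration, that is, an $m$-subset $S\subseteq V$, let $R_S\in\R^{m\times n}$ select the coordinates in $S$, and put
\[
C_s(S):=R_S\Pi_sR_S^\top,\qquad
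F_s(S):=\log\det C_s(S),\qquad
v_s(S):=\sqrt{\det C_s(S)},
\]
with $\log0=-\infty$. We call $v_s(S)$ the \emph{volume} of $S$. Since $F_s=2\log v_s$, the functions $F_s$ and $v_s$ have the same maximizers.

\begin{definition}[Reference maximizer]
Fix any $\Sstar\in\argmax F_t$. Let $\dstar$ and $\lstar$ be the determinant and the least eigenvalue of $C_t(\Sstar)$.
\end{definition}

The matrix $C_t(S)\preceq I_m$ is the Gram matrix of $m$ rows of $U_t$, and some $m$ rows are independent because $m\le K$. Hence $\dstar>0$ and $0<\lstar\le1$.

\begin{definition}[Matching distance and distance margin]
For configurations $S,S'$ and an integer $P\ge0$, let
\begin{align*}
\dmatch(S,S')&:=\min_{\pi:S\to S'\ \text{bijective}}\ \max_{i\in S}\,d(i,\pi(i)),\\
M_t(P)&:=\min\bigl\{F_t(\Sstar)-F_t(S):\ \abs S=m,\ \dmatch(\Sstar,S)>P\bigr\},
\end{align*}
where $\min\emptyset=+\infty$.
\end{definition}

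\section{Movement Stability From a Volume Inequality}
\label{sec:main}

The proof has two steps. Lemma~\ref{lem:volume} bounds the change in volume of an arbitrary configuration. In Theorem~\ref{thm:main} we use it at the two maximizers and rewrite the result in logarithms.

For $X\in\R^{n\times m}$, let $[X]:=(\det R_TX)_{\abs T=m}$ be the vector of its $m\times m$ minors. We use two textbook facts \cite[\S0.8.7 and \S7.7]{hj}. The first is the Cauchy--Binet formula
\begin{equation}
\ip{[X]}{[Y]}=\det(X^\top Y).
\label{eq:cb}
\end{equation}
The second is that $A\succeq B\succeq0$ implies $\det A\ge\det B$.

\begin{lemma}[Volume stability]
\label{lem:volume}
Every configuration $S$ satisfies $\abs{v_t(S)-v_{t+1}(S)}\le\sqrt m\,\rho_t$.
\end{lemma}

\begin{proof}
Abbreviate $\Pi_t,\Pi_{t+1},v_t(S),v_{t+1}(S),\rho_t$ to $\Pi,\Pi',v,v',\rho$. For $x$ in the range of $\Pi$, Pythagoras' theorem gives
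\[
\norm{\Pi'x}^2=\norm x^2-\norm{(\Pi-\Pi')x}^2\ge(1-\rho^2)\norm x^2 .
\]
So any $X\in\R^{n\times m}$ with columns in that range satisfies $X^\top\Pi'X\succeq(1-\rho^2)X^\top X\succeq0$. By \eqref{eq:cb}, both $\ip{[X]}{[\Pi'X]}$ and $\norm{[\Pi'X]}^2$ equal $\det(X^\top\Pi'X)$. Since $(1-\rho^2)^m\ge1-m\rho^2$, we obtain
\begin{equation}
\norm{[X]-[\Pi'X]}^2=\det(X^\top X)-\det(X^\top\Pi'X)\le m\rho^2\norm{[X]}^2 .
\label{eq:residual}
\end{equation}
Now take $E=R_S^\top$ and $X=\Pi E$. By \eqref{eq:cb}, the vectors $[E]$, $[X]$, $[\Pi'E]$ have lengths $1$, $v$, $v'$, and $\ip{[E]}{[\Pi'X]}=\ip{[\Pi'E]}{[X]}$. Cauchy--Schwarz and \eqref{eq:residual} then give
\[
v^2=\ip{[E]}{[X]}
=\ip{[\Pi'E]}{[X]}+\ip{[E]}{[X]-[\Pi'X]}
\le v'v+\sqrt m\,\rho\,v .
\]
Thus $v\le v'+\sqrt m\,\rho$, which also holds if $v=0$. Exchanging the two times gives the other half of the claim.
\end{proof}

\begin{theorem}[Distance margin stability {\cite[Thm.~3.4]{ys}}]
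\label{thm:main}
Let $r\ge\rho_t$, put
\[
\eta_{t,1}:=\frac{2mr}{\lstar},\qquad
\eta_{t,2}:=\frac{2mr\,e^{\eta_{t,1}}}{\dstar},\qquad
B_t:=\eta_{t,1}+\eta_{t,2},
\]
and assume that
\begin{equation}
r\le\frac{\lstar}{2},\qquad r\le\frac{\dstar e^{-\eta_{t,1}}}{2}.
\label{eq:small}
\end{equation}
Then every $S\in\argmax F_{t+1}$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Objective loss: $F_t(\Sstar)-F_t(S)\le B_t$.
\item Movement: $\dmatch(\Sstar,S)\le P$ for each integer $P\ge0$ with $M_t(P)>B_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $v_{t+1}(S)\ge v_{t+1}(\Sstar)$, Lemma~\ref{lem:volume} at $S$ and at $\Sstar$ gives
\begin{equation}
v_t(S)\ \ge\ v_t(\Sstar)-2\sqrt m\,\rho_t .
\label{eq:key}
\end{equation}
It remains to compare this with $B_t$. Put $a:=\eta_{t,1}$ and $b:=2re^a/\dstar$. Then $B_t=a+mb$, and $b\le1$ by \eqref{eq:small}. We use the bound $1-x\ge e^{-2x}$ on $[0,3/4]$, which holds at the endpoints and hence throughout by convexity.

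Let $m\ge2$. From $\lstar\le1$ we get $4mr^2/\dstar=2mr\cdot be^{-a}\le ab\,e^{-a}$. Divide \eqref{eq:key} by $v_t(\Sstar)=\sqrt{\dstar}$, and use $e^{a/2}\ge1+a/2$ and $\sqrt{ab}\le(a+b)/2$:
\begin{equation}
\frac{v_t(S)}{v_t(\Sstar)}
\ \ge\ 1-2r\sqrt{\frac m{\dstar}}
\ \ge\ e^{-a/2}\bigl(e^{a/2}-\sqrt{ab}\bigr)
\ \ge\ e^{-a/2}\Bigl(1-\frac b2\Bigr)
\ \ge\ e^{-a/2-b}.
\label{eq:convert}
\end{equation}
Hence $F_t(\Sstar)-F_t(S)\le a+2b\le B_t$.

For $m=1$ the lemma is not needed. Each determinant is a diagonal entry of the projector and changes by at most $r$, so $\det C_t(S)\ge\dstar-2r$. Here $\lstar=\dstar$, so $2r=a\dstar$ and $b=ae^a\le1$, which forces $a<3/4$. The loss is therefore at most $-\log(1-a)\le2a\le a+b=B_t$. This proves (a).

A configuration farther than $P$ from $\Sstar$ has loss at least $M_t(P)$ by definition, so (b) follows from (a).
\end{proof}

\begin{remark}[Why the conditioning steps disappear]
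The proof has no counterpart of the log-determinant estimate \cite[Lem.~3.2]{ys} or of the passage from determinants to eigenvalues \cite[Prop.~3.3]{ys}. No matrix is inverted, and $\lstar$ appears only because it is part of the stated constant. The saving comes from the identity $\Pi_s^2=\Pi_s$, whereas the perturbation estimates in \cite[Sec.~3]{ys} use only $0\preceq\Pi_s\preceq I_n$. In that larger class Lemma~\ref{lem:volume} is false: raising a diagonal entry from $0$ to $\rho$ changes a one-sensor volume by $\sqrt\rho$.
\end{remark}

Inequality \eqref{eq:key} was obtained without \eqref{eq:small}, so it can serve as a certificate in its own right.

\begin{corollary}[Volume-based movement bound]
\label{cor:volume}
Let $r\ge\rho_t$ and suppose only that $u:=2r\sqrt{m/\dstar}<1$. Then both conclusions of Theorem~\ref{thm:main} hold with $B_t$ replaced by
\[
\Bvol:=-2\log(1-u).
\]
If $m\ge2$ and \eqref{eq:small} holds, then $u<1$ automatically and $\Bvol\le\eta_{t,1}+2\eta_{t,2}/m\le B_t$.
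\end{corollary}

\begin{proof}
By \eqref{eq:key}, $v_t(S)\ge(1-u)\,v_t(\Sstar)$ for every new maximizer $S$. This gives the loss bound, and the movement bound follows as before. The last assertion is read off from \eqref{eq:convert}.
\end{proof}

To first order in $r$ we have $\Bvol\approx4r\sqrt{m/\dstar}$, while $B_t\ge2mr/\dstar$.

\section{Why the Factor $\sqrt m$ Is Needed}
\label{sec:sharp}

The best dependence on $m$ is not determined in \cite{ys}. For the volume bound \eqref{eq:key}, a block-diagonal example shows that the constant $2\sqrt m$ is within a factor $\sqrt{2e}<2.34$ of optimal.

\begin{proposition}[Sharp order in $m$]
For every $m\ge1$ there are projectors of rank $m^2$ on $\R^{m(m+1)}$, with arbitrarily small drift $\rho_t>0$, and maximizers $\Sstar$ of $F_t$ and $S$ of $F_{t+1}$, such that
\[
v_t(\Sstar)-v_t(S)>\sqrt{2m/e}\;\rho_t .
\]
\end{proposition}

\begin{proof}
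Let $N=m+1$. In $\R^N$ take the orthonormal vectors $p=\mathbf1/\sqrt N$ and $q=(e_2-e_1)/\sqrt2$, and put $w=p\cos\theta+q\sin\theta$ for small $\theta>0$. Let $\Pi_t$ have $m$ diagonal blocks $I_N-ww^\top$, and let $\Pi_{t+1}$ have $m$ diagonal blocks $I_N-pp^\top$. Then $\rho_t=\sin\theta$.

Let $S_j$ consist of the $j$th vertex of every block, so that $C_s(S_j)$ is diagonal. By Hadamard's inequality \cite[\S7.8]{hj}, the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. As $w_1^2$ is the least of the $w_j^2$, the set $\Sstar=S_1$ maximizes $F_t$. As $\Pi_{t+1}$ has constant diagonal, the set $S=S_2$ maximizes $F_{t+1}$. Finally, $v_t(S_j)=(1-w_j^2)^{m/2}$, and $w_j^2=1/N+(-1)^j\sqrt{2/N}\,\theta+O(\theta^2)$ for $j=1,2$. Therefore
\[
\lim_{\theta\to0^+}\frac{v_t(S_1)-v_t(S_2)}{\rho_t}
=m\sqrt{\frac2N}\Bigl(1-\frac1N\Bigr)^{m/2-1}
=\sqrt{2m}\,\Bigl(1+\frac1m\Bigr)^{-(m-1)/2}
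>\sqrt{\frac{2m}{e}}.\qedhere
\]
\end{proof}

\section{Extensions}
\label{sec:extensions}

We record two further uses of the argument.

\subsection{Approximate Maximizers}

Stability for approximate maximizers is proposed as future work in \cite[Sec.~9]{ys}. Since Lemma~\ref{lem:volume} holds for every configuration, it covers them too.

\begin{corollary}[Movement of approximate maximizers]
Let $r\ge\rho_t$, $u=2r\sqrt{m/\dstar}$ and $\xi\ge0$, and suppose that $\gamma:=e^{-\xi/2}(1-u/2)-u/2>0$. If $F_{t+1}(S)\ge\max F_{t+1}-\xi$ and $M_t(P)>-2\log\gamma$, then $\dmatch(\Sstar,S)\le P$.
\end{corollary}

\begin{proof}
We have $v_{t+1}(S)\ge e^{-\xi/2}v_{t+1}(\Sstar)$. Lemma~\ref{lem:volume} at $S$ and at $\Sstar$ gives $v_t(S)\ge\gamma\,v_t(\Sstar)$, so the loss of $S$ is at most $-2\log\gamma<M_t(P)$.
\end{proof}

\subsection{The Oversampled Objective}

Now let $K\le m\le n$ and $D_S:=R_S^\top R_S$. The objective of \cite[Sec.~7.1]{ys} is $2\log v_s^{\mathrm{ov}}$, where $v_s^{\mathrm{ov}}(S):=\sqrt{\det(U_s^\top D_SU_s)}$.

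\begin{lemma}[Oversampled volume stability]
Every configuration $S$ satisfies $\abs{v_t^{\mathrm{ov}}(S)-v_{t+1}^{\mathrm{ov}}(S)}\le\sqrt K\,\rho_t$.
\end{lemma}

\begin{proof}
Use vectors of $K\times K$ minors, so that $v_s^{\mathrm{ov}}(S)=\norm{[D_SU_s]}$ and $\norm{[U_s]}=1$. Inequality \eqref{eq:residual}, for matrices with $K$ columns, gives $\norm{[U_t]-[\Pi_{t+1}U_t]}\le\sqrt K\rho_t$. Passing from $[Y]$ to $[D_SY]$ sets the coordinates $T\not\subseteq S$ to zero and keeps the others. Hence
\[
v_t^{\mathrm{ov}}(S)\le\norm{[D_S\Pi_{t+1}U_t]}+\sqrt K\rho_t
=\abs{\det(U_{t+1}^\top U_t)}\,v_{t+1}^{\mathrm{ov}}(S)+\sqrt K\rho_t .
\]
By \eqref{eq:cb}, the determinant is an inner product of unit vectors, so its absolute value is at most one. Exchanging the two times finishes the proof.
\end{proof}

Consequently \eqref{eq:key} and the first assertion of Corollary~\ref{cor:volume} hold for the oversampled objective and its distance margin, with $\sqrt K$ in place of $\sqrt m$ and $\max_S v_t^{\mathrm{ov}}(S)^2$ in place of $\dstar$.

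\section{Conclusions}

We proved the movement theorem of Yin and Schaposnik by following the volume of a configuration and taking its logarithm only at the end. In summary:
\begin{itemize}
\item The volume is a Lipschitz function of the projector, uniformly over configurations, and this replaces both conditioning steps of the original proof.
\item Every new maximizer loses at most $2\sqrt m\,\rho_t$ in old volume, a bound that is optimal up to an absolute constant.
\item For $m\ge2$ the resulting budget is available whenever the original one is, and is never larger.
\end{itemize}
We have not determined the best constant in \eqref{eq:key}, and our argument does not reduce the cost of computing the distance margin.

\end{document}
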